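# Relative-Error Sensor Scheduling for Batch State Estimation with Walk-Summable Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to choose at most $r_t$ sensors at each time-step $t$ so as to minimize the mean square error of the batch state estimate of a linear Gaussian system. Guarantees based on supermodularity bound the *reduction* of this error, and allow the error itself to exceed the optimum by an arbitrary factor. We bound the error itself. We assume that each sensor reads one state with independent noise, and that the batch prior information matrix is *walk-summable*, as every positive definite M-matrix is. Let $\nu=(n+m)T$ for $n$ states, $m$ sensors and horizon $T$. We give a randomized algorithm that respects every budget. Its expected error is within a factor $O(\nu^\epsilon)$ of the optimum in polynomial time, for each fixed $\epsilon>0$, and within a polylogarithmic factor in quasi-polynomial time. With $\lceil(1+\epsilon)r_t\rceil$ sensors per step, a second algorithm attains the factor $O(\epsilon^{-3})$ in polynomial time. None of these factors depends on noise levels or condition numbers. In contrast, with exact budgets the accumulated Kalman filter error is NP-hard to approximate within $2^{\mathrm{poly}(\nu)}$, already for M-matrix priors.**

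***Index Terms*—Batch state estimation; Sensor scheduling; Approximation algorithms; M-matrices; Kalman filtering.**

## I. Introduction

A sensor network with limited bandwidth can read only a few sensors at a time. The *batch state estimation* (BSE) problem asks which sensors to read at each step of a finite horizon so that the whole trajectory is estimated with the least mean square error. Write $J(S)$ for the error of a schedule $S$, and $J^*$ for the optimum.

Singh, Yong and Frazzoli [1] proved that $J$ is supermodular when each sensor reads one state and the batch prior information matrix is a strictly diagonally dominant M-matrix with strictly ultrametric inverse. The greedy schedule then satisfies

$$J(S)\le \tfrac12\big(J^*+J(\emptyset)\big). \tag{1}$$

Sensing is most useful when $J^*\ll J(\emptyset)$, and in that regime (1) says little. The ratio $J(S)/J^*$ can in fact be unbounded (Remark 1). This paper shows that other algorithms do control the ratio, on a larger class of priors. It also shows that this is a special feature of the batch criterion: the corresponding statement for the Kalman filter is false unless NP has efficient algorithms.

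**Literature Review.** The log-determinant of the batch error covariance is supermodular [2], whereas trace criteria in general are not [3]. Supermodularity of the trace holds for M-matrices [4], [5] and can fail under diagonal dominance alone [6]. The sign patterns that ensure it are characterized in [7]. These results, and approximate supermodularity [8], yield guarantees on the error reduction. (A bound on the error ratio is stated in [5] for a single budget, but the greedy theorem invoked there concerns the reduction.)

Bounds on the error ratio are known for a single budget and noiseless observations. They require either bounded treewidth [5] or extra observations [9], [10]. Per-step budgets form a partition constraint, for which positive results on spectral design criteria need a fixed dimension or small leverage scores [11]. Bansal and Xu [12] showed that, for general measurement vectors, minimizing the trace under a partition constraint is NP-hard to approximate even within exponential factors. Inapproximability of steady-state Kalman filter sensor selection for general systems is proved in [13].

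**Contributions.** For sensors that read single states with independent noise, and for walk-summable priors, we prove the following.

1. With exact budgets, $J^*$ can be approximated in expectation within $O(\nu^\epsilon)$ in polynomial time, and within $(\log\nu)^{O(1)}$ in quasi-polynomial time (Theorem 1).
2. With budgets $\lceil(1+\epsilon)r_t\rceil$, an expected error of $O(\epsilon^{-3})J^*$ is attainable in polynomial time (Theorem 2).
3. With exact budgets, the Kalman filter error is NP-hard to approximate within $2^{\mathrm{poly}(\nu)}$ (Theorem 3).

To our knowledge, no comparable bound on $J(S)/J^*$ was known under per-step budgets, even for the priors of [1].

The proof of Theorem 1 uses the ultrametric condition of [1] as a tool. It replaces the prior by a random dominating tree prior, on which scheduling becomes an allocation of indivisible items.

Several ideas are borrowed. Random dominating trees come from metric and cut embeddings [14], [15]. Our construction draws on randomized Gaussian elimination [16], and expected inverses of random preconditioners appear in [17]. The allocation algorithm adapts the lifted linear programs and iterative augmentation developed for max-min fairness [18]–[20] to options with costs. Theorem 2 uses the filtering step of facility location [21].

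*Notation:* $\preceq$ is the positive semidefinite order, and $\mathbf e_i$ is the $i$-th unit vector. Inputs are rational. Running times are expected times and omit a factor polynomial in the input length.

## II. Problem Formulation

### A. System and Sensor Model

For $t=1,\dots,T$, consider

$$x_{t+1}=A_tx_t+w_t,\qquad y_t=Cx_t+v_t,$$

with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The vectors $x_1,w_t,v_t$ are independent Gaussians with positive definite covariances. Known inputs do not affect the error and are omitted.

Put $N=nT$ and $\nu=(n+m)T$. Let $\Sigma$ be the covariance of the batch state $x_{1:T}\in\mathbb R^N$, and let $\Omega=\Sigma^{-1}$ be the *batch prior information matrix*.

**Assumption 1 (Monomial Sensors).** *Each row of $C$ has one nonzero entry, and each $\mathrm{Cov}(v_t)$ is diagonal.*

From now on, a *sensor* is a pair $e\in G=\{1,\dots,T\}\times\{1,\dots,m\}$. It reads one coordinate $i(e)$ of the batch state, with some precision $\gamma_e>0$. A schedule $S\subseteq G$ has posterior covariance

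$$P(S)=\Big(\Omega+\sum_{e\in S}\gamma_e\,\mathbf e_{i(e)}\mathbf e_{i(e)}^\top\Big)^{-1}.$$

**Assumption 2 (Walk-Summable Prior [22]).** *The comparison matrix $\Omega^\circ$, with $\Omega^\circ_{ii}=\Omega_{ii}$ and $\Omega^\circ_{ij}=-|\Omega_{ij}|$ for $i\ne j$, is positive definite.*

Assumption 2 holds whenever $\Omega$ is an M-matrix. It also holds whenever $\Omega$ is strictly diagonally dominant, with any signs.

### B. Scheduling with Per-Step Budgets

For weights $\theta_i\ge0$, let $J(S)=\sum_i\theta_iP_{ii}(S)$. Unit weights give the trace. Let $S_t$ denote the sensors of $S$ at step $t$.

**Problem 1 (BSE Scheduling).** *Given integers $1\le r_t\le m$, minimize $J(S)$ subject to $|S_t|\le r_t$ for all $t$.*

We call such schedules *feasible*. Under Assumption 2, the vector $s=(\Omega^\circ)^{-1}\mathbf 1$ is positive, and $\mathrm{diag}(s)\,\Omega\,\mathrm{diag}(s)$ is strictly diagonally dominant. Rescaling the coordinates otherwise changes only $\theta$ and $\gamma$. **We therefore take $\Omega$ to be strictly diagonally dominant in all the algorithms.**

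**Remark 1 (Greedy Has Unbounded Ratio).** Let $T=n=2$, $C=I$ and $r_t=1$, and let all measurement noise variances be $\delta$. The first state has variance $1+\delta$ at both steps, with covariance $1$ between the steps. The second state is independent of the first and across time, with variances $1$ and $\delta$. This prior satisfies the hypotheses of [1]. For small $\delta$, greedy may begin by reading the first state at step 1, which leaves $J\ge1$. Reading the second state and then the first gives $J=O(\delta)$.

## III. Relative-Error Guarantees in Multiple Time-Step Scheduling

Subsections A–C treat exact budgets. Subsection D allows spare sensors, and Subsection E concerns the filter. All proofs are in the Appendix.

### A. Tree Priors

**Definition 1 (Tree Prior).** *Take a tree on $\{0,1,\dots,N\}$, rooted at $0$, with positive edge resistances. A covariance $\hat\Sigma$ is a tree prior if, after the signs of some coordinates are changed, $\hat\Sigma^{-1}$ is the weighted Laplacian of the tree with row and column $0$ deleted.*

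Up to sign, $\hat\Sigma_{ij}$ is the resistance common to the root paths of $i$ and $j$. A tree prior is thus a signed, possibly non-strict, ultrametric matrix. Let $\hat J$ be the objective with $\hat\Sigma$ in place of $\Sigma$, and put $H=\lceil1+\ln N\rceil$.

**Proposition 1 (Dominating Tree Prior).** *If $\Omega\succ0$ is diagonally dominant, one can sample in polynomial time a tree prior of depth at most $10H^2$ such that*

$$\Sigma\preceq\hat\Sigma\ \text{ always},\qquad \mathbb E\hat\Sigma\preceq500H^2\,\Sigma .$$

*Consequently, $J(S)\le\hat J(S)$ for all $S$, and $\mathbb E\hat J(S)\le500H^2J(S)$ for each fixed $S$.*

### B. Schedules as Allocations

A *laminar matroid* is the collection of sets that obey given cardinality bounds on a family of pairwise nested or disjoint sets. Its members are called *independent*.

**Definition 2 (Allocation Instance).** *An instance has players and items. Each player has a list of options with nonnegative costs:*

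- *a single option requires one specified item;*
- *a bundle option has a demand $D$ and a laminar matroid on the items, and requires an independent set of $D$ items.*

*An allocation selects one option per player and meets the requirements with disjoint sets of items. In a $K$-relaxed allocation, a bundle needs only an independent set of at least $D/K$ items. The cost is the sum of the costs of the selected options. The size of the instance is the total number of players, items and options.*

**Proposition 2 (Reduction to Allocation).** *Let Assumption 1 hold. Given a tree prior of depth at most $h-1$ and an integer $K\ge2\log_2(2\nu)$, one can construct in polynomial time an instance of size $\nu^{O(1)}$, with all demands at least $K$, such that:*

*(a) every feasible schedule $O$ gives an allocation of cost at most $h^2K^4\hat J(O)$;*

*(b) every $K$-relaxed allocation of cost $c$ gives a feasible schedule $S$ with $\hat J(S)\le2hK^2c$.*

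One sensor helps to estimate many states, whereas an item serves only one player. The reduction resolves this as follows. A state that is estimated well enough releases an item of its own, which an ancestor can use in place of a sensor.

**Proposition 3 (Relaxed Allocation).** *There is an absolute constant $C_0$ with the following property. Suppose that an instance of size at most $M$, where $M\ge3$, has an allocation of cost $c^*$, and that all demands are at least $K\ge C_0\ln^8M$. Then a $K$-relaxed allocation of expected cost $O(\log^3M)\,c^*$ can be found in time $M^{O(1+\log M/\log K)}$.*

### C. Scheduling Algorithm

**Algorithm 1: Scheduling with exact budgets.**

1. Sample a tree prior by Proposition 1.
2. Construct the instance of Proposition 2.
3. Find a $K$-relaxed allocation by Proposition 3.
4. Return the schedule given by Proposition 2(b).

**Theorem 1 (Performance Guarantee and Time Complexity).** *Let Assumptions 1 and 2 hold. There is an absolute constant $C_1$ such that, for every integer $K\ge C_1\ln^8\nu$, Algorithm 1 runs in time $\nu^{O(1+\log\nu/\log K)}$ and always returns a feasible schedule $S$, with*

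$$\mathbb E\,J(S)\le O(K^6\log^{11}\nu)\,J^*.$$

*In particular, Problem 1 can be approximated in expectation:*

- *within $O(\nu^\epsilon)$ in time $\nu^{O(1/\epsilon)}$, for each fixed $\epsilon\in(0,1]$;*
- *within $(\log\nu)^{O(1)}$ in time $\nu^{O(\log\nu/\log\log\nu)}$.*

**Remark 2 (Relation to Fair Allocation).** Take $r_t=1$ and independent, nearly constant states with vague priors. In the limit, $J$ is a weighted sum over the states of the reciprocal of the total precision each receives. Minimizing it amounts to maximizing harmonic-mean welfare with additive valuations, with the time-steps as goods. The best published ratio that we know for that problem is $O(n)$ [23].

### D. A Constant Factor with Spare Sensors

**Theorem 2 (Constant Factor).** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. A randomized polynomial-time algorithm returns a schedule $S$ with*

$$|S_t|\le\lceil(1+\epsilon)r_t\rceil\ \text{ for all }t,\qquad \mathbb E\,J(S)\le O(\epsilon^{-3})\,J^*.$$

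*Here $J^*$ refers to the original budgets, and the implied constant is absolute.*

For bounded budgets, one spare sensor per step therefore gives a constant factor, for any dimension and horizon.

### E. Comparison with Sequential Estimation

Let $J_{\rm KF}(S)$ be the sum over $t$ of the trace of the covariance of $x_t$ given the readings scheduled up to step $t$.

**Theorem 3 (Inapproximability of the Filter Error).** *For every constant $c$, it is NP-hard to approximate the minimum of $J_{\rm KF}$ over feasible schedules within $2^{\nu^c}$. This holds under Assumption 1 with $r_t=1$, $C=I$, each $A_t$ a positive multiple of $I$, and $\Omega$ an M-matrix.*

Theorem 1 applies to the batch error of these same systems.

## IV. Conclusion and Future Work

For monomial sensors and walk-summable priors, the batch error can be approximated in ratio under exact per-step budgets, while the filter error cannot unless NP has efficient algorithms. Neither supermodularity nor an ultrametric prior is needed.

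We do not obtain a constant factor with exact budgets. The polylogarithmic factor in Theorem 1 has the unoptimized exponent 59, so that theorem is a complexity result and not yet a practical method. The algorithm of Theorem 2 needs only one convex program and one rounding step. Its filtering counterpart, with spare sensors, is not settled here.

## APPENDIX

Notation introduced in a subsection is local to it. We use standard facts on electrical networks and network flows, and the following result.

**Lemma 1 (Swap Rounding [24]).** *Given a point $z$ of a matroid's independent set polytope, one can sample in polynomial time an independent set $Y$ such that $\Pr[j\in Y]=z_j$ for all $j$ and $\Pr[Q\subseteq Y]\le\prod_{j\in Q}z_j$ for all $Q$. If $z$ lies in the base polytope, then $Y$ is a base.*

### A. Proof of Proposition 1

*Construction.* We eliminate the coordinates one at a time. Suppose that a set $\mathcal A$ of $k$ coordinates remains. Let $L=(\Sigma_{\mathcal{AA}})^{-1}$, padded with zeros, and let $d_s=L_{ss}$. As a Schur complement of $\Omega$, the matrix $L$ is diagonally dominant and satisfies $L\preceq\Omega$.

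For $s\in\mathcal A$, define a random vector $q$ as follows. For each $u\in\mathcal A\setminus\{s\}$, it equals $\mathbf e_s+\mathrm{sgn}(L_{su})\mathbf e_u$ with probability $|L_{su}|/d_s$. Otherwise it equals $\mathbf e_s$. Writing $\mathbb E_s$ for the expectation, we have

$$\mathbb E_sq=\frac{L\mathbf e_s}{d_s},\qquad \sum_sd_s\,\mathbb E_sqq^\top\preceq2L,\qquad q^\top\Sigma q\ge\frac1{d_s}. \tag{2}$$

The middle sum counts each edge of $L$ twice and each diagonal surplus once. The last inequality follows from $1=(q^\top\mathbf e_s)^2\le(q^\top\Sigma q)\,d_s$.

Put $\sigma_s=d_s\,\mathbb E_sq^\top\Sigma q$. By (2), $\sigma_s\ge1$ and $\sum_s\sigma_s\le2k$. Hence the numbers

$$z_s=\max\{0,\ 1+3H(2-\sigma_s)\}$$

satisfy $z_s\le4H$ and $\sum_sz_s\ge k$.

Choose $s$ with probability proportional to $z_s$, and sample $q$. Make $u$ the parent of $s$, or make $0$ its parent if $q=\mathbf e_s$. Give this edge the resistance $\varrho=(1+z_s)\,q^\top\Sigma q$, and remove $s$ from $\mathcal A$.

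After $N$ steps, put $\tilde\Omega=\sum qq^\top/\varrho$. Edge signs on a tree can be removed by changing signs of coordinates, so $\tilde\Omega^{-1}$ is a tree prior.

*Expected covariance.* Fix $b^0\in\mathbb R^N$. Start with $b=b^0$, and at each step replace $b$ by $b-b_sq$. This keeps $b$ supported on $\mathcal A$ and expands $b^0$ in the basis formed by the vectors $q$. Therefore

$$b^{0\top}\tilde\Omega^{-1}b^0=\sum_{\rm steps}\varrho\,b_s^2 .$$

Let $\Psi$ be the part of this sum accumulated so far, plus $18H\,b^\top\Sigma b$. Given the choice of $s$, (2) shows that $b^\top\Sigma b$ changes in expectation by $(\sigma_s-2)b_s^2/d_s$. If $z_s>0$, then $3H(\sigma_s-2)=1-z_s$ and $\sigma_s\le3$. Thus

$$\mathbb E_s\Delta\Psi=\big[(1+z_s)\sigma_s+6(1-z_s)\big]\frac{b_s^2}{d_s}\le(9-3z_s)\frac{b_s^2}{d_s}.$$

We have $z(9-3z)\le7$ for all $z$. Also, $L\preceq2\,\mathrm{diag}(d)$ gives $\sum_sb_s^2/d_s\le2b^\top\Sigma b$. Averaging over $s$,

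$$\mathbb E\Delta\Psi\le\frac{14}{k}\,b^\top\Sigma b\le\frac{\Psi}{Hk}.$$

Since $\sum_{k\le N}1/k\le H$, it follows that $\mathbb E\tilde\Omega^{-1}\preceq18eH\,\Sigma\preceq50H\,\Sigma$.

*Domination.* We use the method of [25]. Each matrix $X=\Sigma^{1/2}qq^\top\Sigma^{1/2}/\varrho$ satisfies $0\preceq X\preceq I$. By (2), its expectation given the past is at most $(2/k)\Sigma^{1/2}L\Sigma^{1/2}\preceq(2/k)I$. The bound $e^X\preceq I+(e-1)X$ and the Golden–Thompson inequality, applied at each step, give

$$\mathbb E\,\mathrm{trace}\exp\Big(\sum X\Big)\le Ne^{2(e-1)H}\le e^{(2e-1)H-1}.$$

By Markov's inequality, $\tilde\Omega\preceq5H\,\Omega$ fails with probability less than $1/4$.

*Depth.* At any step, following parents from a fixed coordinate reaches at most one remaining coordinate. That coordinate is chosen with probability at most $4H/k$. Hence $\mathbb E\,2^{\rm depth}\le e^{4H^2}$. Some depth exceeds $10H^2$ with probability at most $Ne^{4H^2}2^{-10H^2}<1/4$.

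Repeat the construction until both conditions hold, and return $\hat\Sigma=5H\tilde\Omega^{-1}$. The conditioning at most doubles the expectation, so the two matrix bounds follow.

*Errors.* The posterior covariance is monotone in the prior, so $J\le\hat J$. For a fixed $S$, take the linear estimator that is optimal for $\Sigma$ and apply it under $\hat\Sigma$. Its error covariance has the form $F\hat\Sigma F^\top+F'$, where $F$ and $F'\succeq0$ do not depend on $\hat\Sigma$. The expectation is at most $500H^2(F\Sigma F^\top+F')=500H^2P(S)$. ∎

### B. Proof of Proposition 2

Put $\Lambda=K^2$, and call the vertices $1,\dots,N$ *states*. Attach each sensor $e$ to $i(e)$ as a leaf, with resistance $1/\gamma_e$. The posterior variance of $i$ is then the effective resistance from $i$ to $S\cup\{0\}$.

Round every resistance up to an integer power of $\Lambda$, and let $R_i(S)$ be the resulting effective resistance. Then

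$$\hat J(S)\le\sum_i\theta_iR_i(S)\le\Lambda\hat J(S). \tag{3}$$

Let $c_a$ be the conductance of the edge from $a$ to its parent, viewed as a capacity. Let $\mathcal T_a$ be the subtree rooted at $a$. For $b\in\mathcal T_a$, let $\kappa(b,a)$ be the least capacity on the path from $b$ to $a$, with $\kappa(a,a)=\infty$.

Set $\phi_S=\infty$ on $S\cup\{0\}$ and $\phi_S=0$ on the other sensors. For a state $a$, set

$$\phi_S(a)=\sum_{b\text{ child of }a}\min\{c_b,\phi_S(b)\}.$$

This is the maximum flow from $a$ down to $S$. In particular,

$$\phi_S(a)\ge\min\{\kappa(b,a),\phi_S(b)\}\qquad(b\in\mathcal T_a). \tag{4}$$

Finally, let $\lambda_i(S)=\max_a\min\{\kappa(i,a),\phi_S(a)\}$, where $a$ ranges over the path from $i$ to $0$, including both ends.

**Lemma 2.** $\ 1/(h\lambda_i(S))\le R_i(S)\le2h/\lambda_i(S)$.

*Proof.* Write $\lambda=\lambda_i(S)$, and let $a$ attain the maximum. The resistance from $i$ to $a$ is at most $h/\lambda$. If $a\neq0$, a maximum flow $f$ from $a$ has energy $\sum f_b^2/c_b\le\sum f_b\le h\phi_S(a)$. So the resistance from $a$ to $S$ is at most $h/\phi_S(a)\le h/\lambda$. The triangle inequality gives the upper bound.

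For the lower bound, let $a$ be the highest vertex on the path with $\kappa(i,a)>\lambda$. Then $a\ne0$ and $c_a\le\lambda$. Each of the at most $h-1$ vertices from $i$ to $a$ has $\phi_S\le\lambda$. Their minimum downward cuts, together with the parent edge of $a$, separate $i$ from $S\cup\{0\}$. This cut has capacity at most $h\lambda$, which bounds the effective conductance. ∎

*The instance.* Each non-root vertex is both a player and an item. Each step $t$ has $r_t$ further items, called *slots*. A sensor takes either its own item or a slot of its step, at no cost. A player that takes its own item is *closed*, and any other player is *open*.

Each option of a state $a$ has a *level* $u$, and its cost is

$$\frac1u\sum\{\theta_i:\ i\in\mathcal T_a\text{ a state},\ \kappa(i,a)>u\}.$$

The options of $a$ are the following.

1. Its own item, at level $c_a$.
2. A proper descendant $b$ with $\kappa(b,a)>c_a$, at level $\kappa(b,a)$.
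3. For each capacity $\kappa$ occurring in the tree and each power $u>\max\{c_a,\kappa\}$ of $\Lambda$, a bundle at level $u$ with demand $D=u/(K\kappa)$, provided that $D\le\nu$. A set $Y$ is independent if it consists of proper descendants of $a$ and

$$\kappa\,|Y\cap\mathcal T_d|\le c_d\quad\text{for every proper descendant }d\text{ of }a. \tag{5}$$

Every demand is an odd positive power of $K$, and the size is $\nu^{O(1)}$. If each state $a$ selects level $u_a$, the total cost is $\sum_i\theta_i\chi_i$, where

$$\chi_i=\sum\{1/u_a:\ a\text{ a state},\ i\in\mathcal T_a,\ \kappa(i,a)>u_a\}.$$

*Proof of (a).* Give slots to the sensors of $O$, and close the other sensors. If a state $a$ has $\phi_O(a)\ge\Lambda c_a$, declare it open, and let $u_a$ be the largest power of $\Lambda$ not exceeding $\phi_O(a)$. Close the other states.

For an open state $a$, let $Z_a$ be the set of open proper descendants with no open vertex strictly between them and $a$. These sets are disjoint and contain no item of a closed player. It suffices to realize level $u_a$ with items of $Z_a$.

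Suppose that some $b\in Z_a$ has $\kappa(b,a)\ge u_a$. Since $\phi_O(b)\ge c_b$, inequality (4) gives $\kappa(b,a)\le\phi_O(a)$. Thus $\kappa(b,a)=u_a$, and option 2 applies.

Otherwise, take a maximum flow from $a$. It passes through $Z_a$, in amounts $f_b\le\kappa(b,a)<u_a$ whose sum is at least $u_a$. The vertices with $\kappa(b,a)<u_a/(2\nu)$ carry at most $u_a/2$. The others have at most $\log_2(2\nu)$ distinct values of $\kappa(b,a)$. So the vertices with some common value $\kappa$ carry at least $u_a/K$.

On these vertices, the vector $(f_b/\kappa)$ has entries in $[0,1]$, has sum at least $D=u_a/(K\kappa)$, and satisfies (5) fractionally. The bound $c_d/\kappa$ is an integer whenever $\mathcal T_d$ contains one of them. Laminar systems are integral, so $D$ of these vertices form an independent set, and option 3 applies.

To bound the cost, consider a term $1/u_a$ of $\chi_i$. Whether $a$ is open or closed,

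$$c_a\le u_a,\qquad \phi_O(a)<\Lambda u_a\le\kappa(i,a).$$

By (4), every vertex from $i$ to $a$ has $\phi_O<\Lambda u_a$. Every $a'$ above $a$ has $\kappa(i,a')\le c_a\le u_a$. Hence $\lambda_i(O)<\Lambda u_a$. There are at most $h$ terms, so Lemma 2 gives

$$\chi_i\le h\Lambda/\lambda_i(O)\le h^2\Lambda R_i(O).$$

Together with (3), this proves (a).

*Proof of (b).* Let $S$ be the set of sensors that hold slots. It is feasible. We show, from the leaves upward, that every open state satisfies

$$\phi_S(a)\ge u_a/\Lambda\ge c_a. \tag{6}$$

If $a$ holds the item of a proper descendant $b$, then $b$ is open. So $\phi_S(b)\ge c_b$, by induction or because $b\in S$. For option 2, (6) now follows from (4).

For option 3 with set $Y$, every proper descendant $d$ of $a$ satisfies $\min\{c_d,\phi_S(d)\}\ge\kappa|Y\cap\mathcal T_d|$. For $d\in Y$, this follows from $\phi_S(d)\ge c_d$ and (5). For other $d$, it follows by summing over the children of $d$ and using (5). Therefore $\phi_S(a)\ge\kappa|Y|\ge\kappa D/K=u_a/\Lambda$.

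Now fix a state $i$. Let $a$ be the first open vertex on its path to the root, counting the root as open with level $\infty$. If $a\ne i$, let $b$ be the lowest vertex on this path with $c_b=\kappa(i,a)$. Then $b$ is closed and $\kappa(i,b)>c_b$, so $\chi_i\ge1/\kappa(i,a)$. If $u_a<\kappa(i,a)$, then also $\chi_i\ge1/u_a$. By (6),

$$\lambda_i(S)\ge\min\{\kappa(i,a),u_a\}/\Lambda\ge1/(\Lambda\chi_i).$$

Lemma 2 and (3) give $\hat J(S)\le2h\Lambda\sum_i\theta_i\chi_i$. ∎

### C. Proof of Proposition 3

Put

$$\ell=\Big\lfloor\frac{\log M}{\log(K/2)}\Big\rfloor,\qquad s=\frac1{8(\ell+1)},\qquad \beta=\Big\lceil\frac{\ln(4M)}s\Big\rceil,\qquad \rho=\lfloor2\beta\ln M\rfloor+1 .$$

Then $\beta=O(\log^2M)$ and $\rho=O(\log^3M)$. Choose $C_0$ so that $K\ge12\beta\rho^2$.

Let $\mu$ match a set $B$ of players to items through single options. Let $U$ be a set of *waiting* players, disjoint from $B$. Form a digraph on $B\cup U$ and the items. It has an arc from each player to the item of each of its single options, and an arc from each matched item to its owner under $\mu$.

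A *chain* is a simple directed path, possibly a single vertex. It ends either at an unmatched item, or at a player together with one of that player's bundle options.

A *chain family* is a finite collection generated as follows. One chain starts at each waiting player. Whenever a chain ends in a bundle option of demand $D$, an independent set of $\lceil D/2\rceil$ items is chosen, and one new chain starts at each of these items.

The *cost* of the family is the total cost of the options on its chains. The *load* of an item is the number of chains that contain it.

**Lemma 3.** *A chain family with all loads at most $\beta$ and expected cost at most $2c^*$ can be found in time $M^{O(\ell+1)}$.*

*Proof.* *A shallow family exists.* Direct each player of $B\cup U$ to the items it holds in the allocation of cost $c^*$. Direct each matched item to its owner under $\mu$. All in-degrees are at most one, and waiting players have in-degree zero. So the part reachable from $U$ is a forest.

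At each bundle, keep the $\lceil D/2\rceil$ items with the smallest subtrees. Each kept subtree has at most a fraction $2/K$ of the vertices below that bundle. The result is a chain family with loads at most one, cost at most $c^*$, and at most $\ell$ nested bundles.

*Linear program.* A *history* of length $k\le\ell$ is a sequence $\eta=(p,o_1,j_1,\dots,o_k,j_k)$, where $p\in U$, the $o_i$ are bundle options and the $j_i$ are items. Each history has a variable $z_\eta\ge0$, with $z_\eta=1$ for $k=0$.

Each history also has a flow $g^\eta$ of value $z_\eta$, starting at the last entry of $\eta$. This flow may exit at unmatched items. If $k<\ell$, it may also exit at a player through one of its bundle options $o$, in an amount $z_{\eta,o}$.

We require that $(z_{\eta,o,j})_j$ lie in $z_{\eta,o}$ times the polytope of independent sets of $o$ of size $\lceil D/2\rceil$. This polytope is described by the laminar inequalities, the unit box and one equality. Writing $g^\eta(j)$ for the flow through item $j$, we further require, for all $j$, $\eta$ and $o$,

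$$\sum_{\eta'}g^{\eta'}(j)\le1,\qquad \sum_{\eta'\text{ extending }(\eta,o)}g^{\eta'}(j)\le z_{\eta,o}. \tag{7}$$

The objective is the total option cost, weighted by flow. The program has size $M^{O(\ell+1)}$. The shallow family is feasible for it, so its value is at most $c^*$.

*Rounding.* To process $\eta$, decompose $g^\eta$ into paths, discard the cycles, and sample one path with probability proportional to its flow. If the path exits through $o$, sample a set $Y$ with marginals $z_{\eta,o,j}/z_{\eta,o}$ by Lemma 1. Then process the histories $(\eta,o,j)$, $j\in Y$, independently.

Begin by processing all waiting players independently. Each history $\eta$ is reached with probability $z_\eta$, so the expected cost is at most $c^*$.

*Loads.* Fix an item. Let $X_\eta$ be the load on it produced by processing $\eta$, and let $m_\eta=\mathbb EX_\eta$. Let $m_{\eta,o}$ be the expected load from the subsequent chains, given an exit through $o$. By (7), $m_{\eta,o}\le1$.

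Define $s_{\ell+1}=s$ and $s_k=s_{k+1}+2s_{k+1}^2$. By induction, each increment is at most $8s^2=s/(\ell+1)$, so $s_k\le2s$ for all $k\ge0$. We claim that histories of length $k$ satisfy

$$\mathbb E\,e^{sX_\eta}\le1+s_km_\eta .$$

We argue by downward induction on $k$. Given an exit through $o$, the subsequent chains have exponential moment at most

$$\mathbb E\prod_{j\in Y}(1+s_{k+1}m_{\eta,o,j})\le\exp(s_{k+1}m_{\eta,o}),$$

by expanding the product and applying Lemma 1.

Let $Z$ be the indicator that the chain of $\eta$ contains the item, plus $m_{\eta,o}$ if the chain exits through $o$. For $k=\ell$ only the indicator is present. Then $0\le Z\le2$ and $\mathbb EZ=m_\eta$. Since $e^x\le1+x+x^2$ on $[0,1]$,

$$\mathbb E\,e^{sX_\eta}\le\mathbb E\,e^{s_{k+1}Z}\le1+s_km_\eta .$$

By independence and (7), the total load $X$ satisfies $\mathbb Ee^{sX}\le e^{2s}\le2$. Thus $\Pr[X>\beta]\le1/(2M)$, and all loads are at most $\beta$ with probability at least $1/2$. Resampling until this happens at most doubles the expected cost. ∎

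*The iteration.* We maintain a partition of the players into waiting players $U$, matched players $B$ with their matching $\mu$, and *holders*. Initially all players wait. Every option on a sampled chain is *bought*. Each holder $p$ has a bought bundle option, of demand $D_p$, and an independent set $Y_p$.

Form a bipartite graph that joins each holder to $Y_p$, and each other player to the items of its bought single options. Call a nonnegative vector on the players *attainable* if these amounts can be assigned fractionally along the edges, using each item at most once. Attainable vectors form a polymatroid, and integral attainable vectors have integral assignments.

The invariant after $k\ge1$ rounds is that some attainable vector equals $1$ on $B$ and is at least

$$\frac{D_p}{2\beta k}-2k \tag{8}$$

on each holder $p$. Round $k+1$ has three steps.

*Step 1: new holders.* Apply Lemma 3, ignoring the present holders. Each player at which a chain ends becomes a holder. If several chains end at the same player, keep one of the chosen bundles, and ignore the chains that start directly from the others. Let $B'\subseteq B$ and $U'\subseteq U$ be the players that do not become holders.

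Starting from $\mu$, shift the amount $1/\beta$ along each retained chain. That is, add it on player-to-item arcs and subtract it on item-to-owner arcs. If the chain starts from a bundle, also give the amount $1/\beta$ of its first item to that bundle's holder.

Since loads are at most $\beta$, no entry becomes negative and no item is overused. Hence the following amounts are simultaneously attainable:

$$1\text{ on }B',\qquad 1/\beta\text{ on }U',\qquad D_p/(2\beta)\text{ on each new holder }p. \tag{9}$$

*Step 2: averaging.* Restrict the previous vector to $B'$ and the old holders. Average it with (9), using the weights $k/(k+1)$ and $1/(k+1)$, and set the entries on $U'$ to zero. The result $b$ is attainable, equals $1$ on $B'$, and is at least $D_p/(2\beta(k+1))-2k$ on every holder.

*Step 3: matching waiting players.* By (9), augmenting paths extend the matching of $B'$ to a matching of $B'\cup U''$, where $U''\subseteq U'$ and $|U''|\ge|U'|/\beta$. This is the new matching $\mu$, and $B'\cup U''$ is the new $B$. Let $a$ be its indicator vector.

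Take a maximal attainable vector between $a$ and the entrywise maximum $a\vee b$. In a polymatroid, all maximal vectors below $a\vee b$ have the same sum, and this sum is at least that of $b$. So the holders lose at most $|U''|$ in total, relative to $b$.

Return to the waiting set every holder that loses more than $2$. There are at most $|U''|/2$ of them, and the remaining holders satisfy (8) for $k+1$. The new waiting set has size at most

$$|U'|-|U''|/2\le\big(1-1/(2\beta)\big)|U| .$$

*Termination.* After at most $\rho$ rounds, no player waits. Since $D_p\ge K\ge12\beta\rho^2$, each holder has an amount of at least

$$\frac{D_p}{2\beta\rho}-2\rho\ge\frac{D_p}K+1 .$$

Round the amounts down and take an integral assignment. This is a $K$-relaxed allocation that uses only bought options. Its expected cost is at most $2\rho c^*$. ∎

### D. Proof of Theorem 1

Take $h=10H^2+1$ and $M=\nu^{O(1)}$. For large enough $C_1$, both Propositions 2 and 3 apply. Let $O$ be an optimal schedule. Given the tree,

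$$\mathbb E\,J(S)\le\mathbb E\,\hat J(S)\le2hK^2\cdot O(\log^3\nu)\cdot h^2K^4\,\hat J(O).$$

By Proposition 1, $\mathbb E\hat J(O)\le500H^2J^*$. This gives the factor $O(K^6\log^{11}\nu)$. The running time is that of Proposition 3.

For the two special cases, take $K=\lceil\max\{\nu^{\epsilon/7},C_1\ln^8\nu\}\rceil$ and $K=\lceil C_1\ln^8\nu\rceil$, respectively. ∎

### E. Proof of Theorem 2

*Removing signs.* Let $P^\circ(S)$ be the posterior covariance with $\Omega^\circ$ in place of $\Omega$. Write $1/P_{ii}(S)$ as a Schur complement, and expand the inverse in it as a Neumann series. The result is the $i$-th diagonal entry of $P(S)^{-1}$, minus an absolutely convergent sum over the walks from $i$ to its first return. For $P^\circ$, each term is replaced by its absolute value. Hence

$$1/P_{ii}(S)=1/P^\circ_{ii}(S)+2n_i(S),$$

where $n_i(S)$ is the total magnitude of the negative terms. Adding sensors only increases the denominators of these terms, so $2n_i(S)\le2n_i(\emptyset)\le1/\Sigma_{ii}$. Since also $P_{ii}(S)\le\Sigma_{ii}$,

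$$P_{ii}(S)\le\min\{P^\circ_{ii}(S),\Sigma_{ii}\}\le2P_{ii}(S). \tag{10}$$

*Relaxation.* The matrix $\Omega^\circ$ is the Laplacian of a network grounded at a vertex $0$. Attach the sensors as leaves, as in Appendix B, and let $d$ be the effective resistance metric. For $e,e'\in G\cup\{0\}$, put

$$Q^i_{ee'}=\tfrac12\big(d(i,e)+d(i,e')-d(e,e')\big).$$

This is the Gram matrix of the unit currents from $i$. It is positive semidefinite, and it is entrywise nonnegative by the triangle inequality.

By Thomson's principle, $P^\circ_{ii}(S)$ is the minimum of $f^\top Q^if$ over vectors $f$ that are supported on $S\cup\{0\}$ and sum to one. The minimizer lists the currents into the grounded vertices, so it is nonnegative.

Introduce variables $z\in[0,1]^G$ with total at most $r_t$ at each step $t$, and put $z_0=1$. For each $i$, introduce $\pi_i\ge0$ and $0\le f^i_e\le z_e$, with $\pi_i+\sum_ef^i_e=1$. Minimize $\sum_i\theta_i\rho_i$, where

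$$\rho_i=\pi_i\Sigma_{ii}+f^{i\top}Q^if^i+\sum_e d(i,e)\,\frac{(f^i_e)^2}{z_e},\qquad 0/0:=0 .$$

This program is convex. If $z$ is the indicator of a schedule, the last term is at most the second, because $Q^i$ and $f^i$ are nonnegative. For each $i$, take either $\pi_i=1$ or the Thomson minimizer. By (10), the optimal value is at most $4J^*$. Solve the program to within a factor of two.

*Rounding.* Put $\delta=\epsilon/2$. Let $\Delta_i$ be the least radius for which the ball $\{e\in G\cup\{0\}:d(i,e)\le\Delta_i\}$ has $z$-mass at least $1/(1+\delta)$. Scan the balls by increasing radius, and keep each one that is disjoint from those already kept.

Create $\lceil(1+\epsilon)r_t\rceil$ slots at step $t$. Join each sensor to the slots of its step. Join each kept ball that does not contain $0$ to the slots of all steps at which it has a sensor.

The vector with entries $1$ on these balls and $p_e=\delta z_e$ on the sensors can be matched fractionally, since the load at step $t$ is at most $(1+\delta)r_t+\delta r_t$. Apply Lemma 1 to the transversal matroid of this graph. This gives a matchable set consisting of all these balls and a random set $I$ of sensors.

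Let $S$ consist of $I$ and, for each such ball, one of its sensors at the matched step. The enlarged budgets hold. The ball of any $i$ meets a kept ball of no larger radius, so always

$$P^\circ_{ii}(S)\le3\Delta_i. \tag{11}$$

*Error.* If $\pi_i\ge\delta/3$, then $P_{ii}(S)\le\Sigma_{ii}\le3\rho_i/\delta$.

Otherwise, let $F=\{e:d(i,e)\ge\Delta_i\}$. Since $f^i\le z$, the mass of $f^i$ outside $F$ is at most $1/(1+\delta)\le1-2\delta/3$. So its mass $q$ on $F$ is at least $\delta/3$.

Adjoin $0$ to $I$, with $p_0=1$. Put $\hat f_e=f^i_e/p_e$ on $F\cap I$, and $\hat f_e=0$ elsewhere. The sum $Z=\sum_e\hat f_e$ has mean $q$. Pairwise negative correlation and the nonnegativity of $Q^i$ give

$$\mathbb E\,\hat f^\top Q^i\hat f\le\frac{\rho_i}\delta,\qquad \mathrm{Var}\,Z\le\sum_{e\in F}\frac{(f^i_e)^2}{p_e}\le\frac{\rho_i}{\delta\Delta_i}.$$

If $Z\ge q/2$, use $\hat f/Z$ in Thomson's principle. Otherwise use (11). By Chebyshev's inequality,

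$$\mathbb E\,P^\circ_{ii}(S)\le\frac{4\rho_i}{\delta q^2}+3\Delta_i\cdot\frac{4\rho_i}{\delta\Delta_iq^2}\le\frac{144\,\rho_i}{\delta^3}.$$

Apply (10) and sum with the weights $\theta_i$. ∎

### F. Proof of Theorem 3

Satisfiability is NP-complete for CNF formulas in which each variable occurs at most three times [26]. After pure literals are removed, each literal occurs at most twice.

*Steps and states.* Each literal $l$ has two *early* steps $a_l,b_l$ and two *late* steps $c_l,d_l$. All early steps precede all late ones, and $\tau$ is the last early step. Associate the occurrences of $l$ with $b_l$ and $c_l$, at most one with each.

The states, and the steps at which they are *readable*, are the following.

- Each variable $X$ has one state, readable at $a_X$ and $a_{\neg X}$.
- Each clause has one state, readable at the steps associated with its occurrences.
- Each literal $l$ has a *pair* of states. The state $l'$ is readable at $a_l$ and $c_l$, and the state $l''$ at $b_l$ and $d_l$.

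Call a schedule with one reading per step *complete* if it reads every state at a readable step, and if for each pair at least one such reading is early. We claim that a complete schedule exists exactly when the formula is satisfiable.

Given a satisfying assignment, treat each false literal $l$ by reading its variable at $a_l$, the state $l''$ at $b_l$, and $l'$ at $c_l$. Treat each true literal $l$ by reading $l'$ at $a_l$ and $l''$ at $d_l$. The steps $b_l,c_l$ of the true literals remain free for the clauses.

Conversely, take a complete schedule. For each variable, declare false one literal $l$ such that the variable is read at $a_l$. Then $l'$ must be read at $c_l$, which is late, so $l''$ must be read at $b_l$. No clause can use a step of $l$, and therefore every clause contains a true literal.

*The system.* Let $\delta=4^{-k}\le1/T$. Each coordinate of $\xi_1$ contains its own independent $\mathcal N(0,1)$ term. The two coordinates of each pair also share an independent $\mathcal N(0,1/\delta)$ term. Let $\xi_{t+1}-\xi_t\sim\mathcal N(0,(\delta/T)I)$. A coordinate of $\xi_t$ is measured with noise variance $\delta$ if it is readable at $t$, and with noise variance $\delta^{-2}$ otherwise.

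Put $\omega_T=1/\delta$, $\omega_\tau=1$, and $\omega_t=\delta$ at the other steps. Let $x_t=\sqrt{\omega_t}\,\xi_t$, and scale the measurements in the same way. Then $C=I$, and each $A_t$ is a positive multiple of $I$. The batch information matrix of $\xi$ has nonpositive off-diagonal entries, and positive scaling preserves this. So $\Omega$ is an M-matrix.

*The gap.* Under a complete schedule, each coordinate of $\xi_t$ has filter variance at most $2\delta$ at $t=T$, at most $5$ at $t=\tau$, and at most $2+1/\delta$ at every step. Hence $J_{\rm KF}\le5nT$.

Now take an incomplete schedule. There are two cases.

- Some state is never read at a readable step. Reveal all process noises and all initial terms except that state's own term. Its variance at step $T$ is still at least $1/(1+T\delta^2)\ge1/2$.
- Some pair has no early reading at a readable step. Reveal all process noises and all initial terms except the shared term. The variance of either state of the pair at step $\tau$ is still at least $1/(\delta+T\delta^2)\ge1/(2\delta)$.

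In both cases $J_{\rm KF}\ge1/(2\delta)$.

The ratio of the two bounds is $4^k/(10nT)$. Since $\nu$ does not depend on $k$, a polynomially large $k$ makes this ratio exceed $2^{\nu^c}$, while the instance keeps polynomial encoding length. ∎
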